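# Tight Bounds for Shuffling SGD with Extrapolation: Signed Weights and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Cha, Lee and Yun proved lower bounds for without-replacement SGD that cover every nonnegative weighted average of the end-of-epoch iterates. We determine how much can be gained by dropping this restriction, for smooth strongly convex sums with $n$ components, $K$ epochs and condition number $\kappa$. For Random Reshuffling on quadratics, with arbitrary predetermined step sizes and weights of either sign, the optimal rate is $\tilde\Theta(1/(nK^{3+\gamma}))$, where
$$\gamma=2\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
The condition number thus enters the *exponent* of the rate. For arbitrary permutation-based SGD, we prove a lower bound for *every* output rule. It equals the bound of Cha et al. on their function class, and scales as $(nK)^{-2p}$ when the gradients are Hölder smooth of order $p\ge1$. In fixed dimension and with enough epochs, a signed average matches it in all parameters up to logarithms.

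## 1 Introduction

Training a model on $n$ examples leads to the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Without-replacement SGD passes through the components $K$ times and takes one gradient step for each. *Random Reshuffling* (SGD-RR) draws a new uniform order for every pass, or epoch. General *permutation-based SGD* may choose its orders deliberately, as GraB does (Lu et al., 2022).

Early lower bounds for these methods concerned the last iterate. Cha et al. (2023) extended them to weighted averages of the end-of-epoch iterates. Their proofs keep these iterates, or their expectations, on one side of the minimizer, so the weights must be nonnegative.

This hypothesis matters. On a strongly convex quadratic in $\mathbb R^d$, an epoch with a fixed order and a small step size $\eta$ is an affine map $x\mapsto Sx+a$. Its fixed point is $x^*+O(\eta)$. By the Cayley–Hamilton theorem, that point is an affine combination of $d+1$ consecutive end-of-epoch iterates. Hence, on the four-dimensional quadratic behind Theorem 4.5 of Cha et al., four epochs and signed weights give arbitrarily small error. We therefore ask:

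> *How fast can shuffling SGD be if the weights may be negative, or if the output may be any function of the run?*

### 1.1 Related Work

In this subsection we display only the dependence on $n$ and $K$.

For SGD-RR on smooth strongly convex sums, the constant-step rate is $\tilde\Theta(1/(nK^2))$ (Rajput et al., 2020; Ahn et al., 2020; Mishchenko et al., 2020). Cha et al. (2023) and Liu & Zhou (2024) settled its dependence on $\kappa$. For quadratics, Safran & Shamir (2020; 2021) proved the last-iterate lower bound $\Omega(1/(nK)^2+1/(nK^3))$. Li (2026) matched it when the Hessian of $F$ is Hölder continuous of order at least $1/2$.

For chosen permutations, Cha et al. improved a bound of Rajput et al. (2022) to $\Omega(1/(nK)^2)$, which GraB attains in fixed dimension. Kim et al. (2025) showed that a single well-chosen order suffices. In the survey of Emmanouilidis (2027, Table 3), every lower bound for this setting assumes a constant step size and outputs the last iterate or a nonnegative average.

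Signed weights are classical in Chebyshev acceleration (Golub & Varga, 1961). Scieur et al. (2017) and Dieuleveut et al. (2020) applied extrapolation to stochastic methods. For SGD-RR, Gürbüzbalaban et al. (2021) subtracted an estimate of the bias. The closest algorithmic work is Emmanouilidis et al. (2026), who combine reshuffling with two-point Richardson extrapolation. They obtain bias $O(\eta^3)$, while their mean squared error bound remains $O(\eta^2)$. The survey lists no lower bound for that setting.

**Table 1.** Comparison of rates. The classes and parameters are defined in Section 2, and $H$ in Section 4. The upper bounds need sufficiently many epochs.

| Order | Class | Output | Step sizes | Rate | Reference |
|---|---|---|---|---|---|
| RR | $\mathcal Q_*$ | last iterate | constant | $\Omega\big(\frac1{n^2K^2}+\frac1{nK^3}\big)$ | Safran & Shamir |
| RR | $\mathcal Q$ | signed average | any schedule | $\tilde\Omega\big(\frac{\nu^2}{\mu nK^{3+\gamma}}\big)$ | Theorem 3.1 |
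| RR | $\mathcal Q$ | signed average | designed | $\tilde O\big(\frac{\nu^2}{\mu nK^{3+\gamma}}\big)$ | Proposition 3.2 |
| any | $\mathcal F$ | nonnegative average | constant | $\Omega(\mu r^2)$ | Cha et al. |
| any | $\mathcal F_p$ | any | constant, or adaptive $\le4/L$ | $\Omega\big(\frac1\mu\min\{\mu r,Mr^p\}^2\big)$ | Theorem 4.1 |
| herded | $\mathcal F_p$ | signed average | designed | $\tilde O\big(\frac1\mu\min\{\mu Hr,M(Hr)^p\}^2\big)$ | Proposition 4.3 |

### 1.2 Summary of Our Contributions

- Theorem 3.1 proves the lower bound $\tilde\Omega(1/(nK^{3+\gamma}))$ for SGD-RR. It places no bound on the step sizes or on the size of the weights.
- Proposition 3.2 attains this exponent on all sums of convex quadratics with a strongly convex average. Both terms of the Safran–Shamir bound can therefore be beaten.
- Theorem 4.1 covers arbitrary orders, adaptive step sizes and arbitrary outputs. For $p=1$, it shows that no post-processing improves on the $\Omega(L\nu^2/(\mu^2n^2K^2))$ bound of Cha et al.
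- Proposition 4.3 matches Theorem 4.1 for every $p\ge1$. In particular, any Hölder continuity of the Hessians lets signed weights pass the $1/(nK)^2$ barrier.

## 2 Preliminaries

We write $x^*$ for the minimizer, $F^*=F(x^*)$, and $D$ for a known bound on the initial distance to $x^*$. The symbols $\tilde O$, $\tilde\Omega$ and $\gtrsim$ hide powers of logarithms of $n$, $K$, $\kappa$ and $2+\mu D/\nu$. Constants and these powers depend only on $p$. We assume $n\ge2$ throughout.

### 2.1 Function Class

**Definition 2.1.** The class $\mathcal F(L,\mu,\nu)$ contains the sums in which each $f_i$ is convex with $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and $\|\nabla f_i(x)-\nabla F(x)\|\le\nu$ for all $i$ and $x$.

This is the class $\mathcal F(L,\mu,0,\nu)$ of Cha et al.

**Definition 2.2.** The class $\mathcal Q(L,\mu,\nu)$ contains the members of $\mathcal F(L,\mu,\nu)$ with quadratic components. These components necessarily share one Hessian. The larger class $\mathcal Q_*(L,\mu,\nu)$ imposes the gradient bound only at $x^*$, so the Hessians may differ and need not commute.

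**Definition 2.3.** Let $p\ge1$ and $\ell=\lceil p\rceil-1$. The class $\mathcal F_p(L,\mu,\nu,M)$ contains the members of $\mathcal F(L,\mu,\nu)$ with
$$\|\nabla^{\ell+1}f_i(x)-\nabla^{\ell+1}f_i(y)\|\le M\|x-y\|^{p-\ell}\qquad\text{for all }i,x,y.$$
We take $M\ge M_0:=L^p\nu^{1-p}$, the scale determined by $L$ and $\nu$.

Thus $\mathcal F_1=\mathcal F$, the case $p=2$ means Lipschitz Hessians, and $\mathcal Q\subset\mathcal F_p$ for all $p$. We abbreviate
$$\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\gamma=2\log_2\rho,\qquad r=\frac{\sqrt\kappa\,\nu}{\mu nK}.$$

### 2.2 Algorithms

Epoch $k$ uses a permutation $\sigma_k$ and a step size $\eta_k\ge0$. It starts at $x_0^k=x^{k-1}$, performs
$$x_i^k=x_{i-1}^k-\eta_k\nabla f_{\sigma_k(i)}(x_{i-1}^k),\qquad i=1,\dots,n,$$
and ends at $x^k=x_n^k$. We call $x^0,\dots,x^K$ the *checkpoints* and $h_k=n\eta_k$ the *length* of the epoch. A *signed average* is
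$$\hat x=\sum_{k=0}^K\alpha_kx^k,\qquad\alpha_k\in\mathbb R,\qquad\sum_k\alpha_k=1.$$
A *linear scheme* is a choice of all $\eta_k$ and $\alpha_k$ made before the run.

Section 4 uses a wider model. A *general SGD method* takes $T=nK$ steps $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$ from the given initial point. At each iterate it observes the values and all derivatives of all components. The indices, the step sizes and the output may be any randomized functions of the observations so far. We require only that each run be *admissible*: its step sizes either all lie in $[0,4/L]$ or all equal one positive constant.

## 3 Random Reshuffling

We first find the best possible rate of a linear scheme for SGD-RR on quadratics.

### 3.1 Lower Bound for Signed Averages

**Theorem 3.1.** *Let $K\ge1$, $\kappa\ge2$ and $d=\lfloor\log_2(K+1)\rfloor+1$. There are a $d$-dimensional $F\in\mathcal Q(L,\mu,\nu)$ and an initial point at distance $\nu/\mu$ from $x^*$ such that SGD-RR with any linear scheme satisfies*
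$$\mathbb E[F(\hat x)-F^*]\ge\frac{10^{-7}}{d^9}\cdot\frac{\nu^2}{\mu nK^{3+\gamma}}.$$

The scheme may be tuned to the instance. The proof is in Appendix A.

The difficulty is that an epoch of length $h$ injects noise of order only $h^2$. Very short epochs combined with very large weights can therefore compute finite differences almost without noise.

We view the coefficient of each epoch's noise as a function of the Hessian eigenvalue. Suppose one coefficient is far from all polynomials of degree below $j$. We show that on *each* side of it there is a larger coefficient that is far from all polynomials of degree below $j-1$. The number of epochs must then double with each degree, so only about $\log_2K$ degrees are available. Each degree gains at most a factor $\rho^2$, and $\rho^{2\log_2K}=K^\gamma$.

### 3.2 Matching Upper Bound

**Proposition 3.2.** *Let $\kappa\ge2$ and $K\gtrsim\kappa$. There is a linear scheme, depending only on $n,K,L,\mu,\nu,D$, with which SGD-RR satisfies*
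$$\mathbb E[F(\hat x)-F^*]=\tilde O\Big(\frac{\nu^2}{\mu nK^{3+\gamma}}\Big)$$
*for every $F\in\mathcal Q(L,\mu,\nu)$, in every dimension. The same holds for $\mathcal Q_*(L,\mu,\nu)$ with an additional factor $\kappa^5$.*

See Appendix B for the proof. Up to logarithms, the two bounds agree in every parameter on $\mathcal Q$, and in $n$ and $K$ on $\mathcal Q_*$. The optimal exponent of $K$ is $5$ at $\kappa=9$ and decreases to $3$ as $\kappa\to\infty$.

The schedule is recursive: a block consists of two smaller blocks around one longer epoch. This pattern resembles the silver schedule (Altschuler & Parrilo, 2025), although here all steps in a block are tiny. A block of $2^j-1$ epochs applies any polynomial of degree $j$ in the Hessian to arbitrary accuracy. A tuned scheme therefore solves any $j$-dimensional instance to arbitrary accuracy, so the dimension in Theorem 3.1 is the smallest possible.

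The blocks use exponentially large weights and assume exact arithmetic. Their purpose is to show that the exponent in Theorem 3.1 is correct. Without them, the same proof gives $\tilde O(1/(nK^3))$ with $\sum_k|\alpha_k|=\tilde O(1)$.

## 4 Arbitrary Permutation-based SGD

We now allow any order and any output rule.

### 4.1 Lower Bound for Arbitrary Outputs

**Theorem 4.1.** *Let $p\ge1$, $M\ge M_0$ and $nK\ge\kappa\ge16$. There are two $3$-dimensional sums $F^+,F^-\in\mathcal F_p(L,\mu,\nu,M)$ with $C^\infty$ components, and a common initial point within $\nu/\mu$ of both minimizers, with the following properties.*

1. *For every general SGD method, some $F\in\{F^+,F^-\}$ satisfies*
$$\mathbb E[F(\hat x)-F^*]=\Omega\Big(\frac1\mu\min\{\mu r,Mr^p\}^2\Big).$$
2. *For both sums, every iterate of every admissible run satisfies $F(x_t)-F^*=\Omega(\mu r^2)$.*

The proof is in Appendix C. The sampling noise is made nearly tangent to the level sets of a convex function $V$. A straight step along a tangent increases $V$, as in the norm growth of scale-invariant models (Arora et al., 2019). This keeps every run outside a ball of radius $\Omega(r)$ around the minimizer. We then change the objective inside the ball, following the indistinguishability method of Nemirovski & Yudin (1983).

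**Comparison with the Previous Work.** For $p=1$, the bound is $\mu r^2=L\nu^2/(\mu^2n^2K^2)$. Cha et al. (2023, Theorem 4.1) obtain this rate for constant step sizes and nonnegative weights. Here it holds for adaptive steps and for all outputs, including Richardson extrapolation and a final Newton correction. Part 2 shows that the gain for $p>1$ must come from outputting a point that the run never visits.

### 4.2 Matching Upper Bound

We use the ordering subroutine of Lu et al. (2022), in the form given by Cha et al.

**Assumption 4.2 (Herding bound).** A subroutine orders any $n$ vectors of norm at most $1$ and sum zero so that all prefix sums have norm at most $H$, where $H\ge1$.

One may take $H=d$ (Grinberg & Sevast'yanov, 1980). Keeping the given order yields $H=n$.

**Proposition 4.3.** *Let $F\in\mathcal F_p(L,\mu,\nu,M)$ and $K\gtrsim\kappa$. If $p>2$, assume also that $nK\gtrsim H\kappa^3(M/M_0)^{1/(p-1)}$. Under Assumption 4.2, there is a permutation-based method with step sizes at most $1/(16Ln)$ whose output is a signed average with $\sum_k|\alpha_k|=\tilde O(1)$ and*
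$$F(\hat x)-F^*=\tilde O\Big(\frac1\mu\min\{\mu Hr,M(Hr)^p\}^2\Big).$$
*The method uses only the class parameters and the component values and gradients at its iterates.*

The method and its analysis are in Appendix D. It freezes one balanced order, an idea of Kim et al. (2025), but finds that order without knowing $x^*$. It then runs logarithmically many step sizes and extrapolates to step size zero. Placing the step sizes at Chebyshev nodes keeps the weights small. Low et al. (2019) used this device for product formulas.

### 4.3 Discussion of Existing Results

**Optimality of the GraB rate.** In fixed dimension $d\ge3$, the optimal rate on $\mathcal F_p$ is $\tilde\Theta((nK)^{-2p})$ for large $K$. The rate $(nK)^{-2}$ is therefore optimal among all output rules exactly when $p=1$. For Lipschitz Hessians, the optimal rate is
$$\tilde\Theta\Big(\frac{M^2L^2\nu^4}{\mu^7n^4K^4}\Big).$$

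**Cyclic order versus reshuffling.** Fix $p\ge2$ and $\kappa\ge34$, and let $K\to\infty$. With $H=n$, the method of Proposition 4.3 is a linear scheme for the cyclic order, with dimension-free error $\tilde O(K^{-2p})$. Since $\mathcal Q\subset\mathcal F_p$, every linear scheme for SGD-RR has worst-case error $\tilde\Omega(K^{-3-\gamma})$, and here $3+\gamma<4$. Once signed weights are allowed, the cyclic order is thus polynomially faster than reshuffling.

## 5 Conclusion

We have found the optimal rates of shuffling SGD in two settings where the output need not be a convex combination of iterates. On quadratics, the noise of reshuffling limits linear schemes to the exponent $3+\gamma$. For chosen orders, the limit is a neighborhood of the minimizer that the run cannot enter, and smoothness determines how accurately one can extrapolate into it.

Three questions remain open. Theorem 3.1 does not cover weights chosen after seeing the run. The optimal rate of SGD-RR on $\mathcal F_p$ is not determined here. Finally, the bounds of Section 4 differ by a power of $H$ when the dimension grows.

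## A Proof of Theorem 3.1

Put $m=d-1$ and $\bar\kappa=\min\{\kappa,d^2\}$. By scaling the components, and scaling the step sizes inversely, we may assume $\mu=1/\bar\kappa$. Then $L\ge1$.

Let $\lambda_1,\dots,\lambda_d$ be the Chebyshev nodes of $[\mu,1]$ (Lemma A.3). Let $s_1,\dots,s_n$ consist of $\lfloor n/2\rfloor$ copies each of $+1$ and $-1$, with one zero if $n$ is odd. Define
$$f_i(x)=\sum_{a=1}^d\Big(\frac{\lambda_a}2x_a^2+\frac{\nu s_i}{\sqrt d}x_a\Big),\qquad x^0=\frac{\nu}{\mu\sqrt d}(1,\dots,1).$$
Then $F\in\mathcal Q(L,\mu,\nu)$ and $x^*=0$. For a function $w$ of $\lambda$, write $\|w\|_\circ^2=\frac1d\sum_aw(\lambda_a)^2$.

### A.1 The Error in Terms of Noise Coefficients

In the coordinate with curvature $\lambda$, epoch $k$ acts as $x^k=(1-\lambda\phi_k)x^{k-1}+\xi_k$, where
$$\phi_k=\eta_k\sum_{i=0}^{n-1}(1-\eta_k\lambda)^i,\qquad\xi_k=-\frac{\eta_k\nu}{\sqrt d}\sum_{i=1}^n(1-\eta_k\lambda)^{n-i}s_{\sigma_k(i)}.$$
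Set $w_{K+1}=\phi_{K+1}=0$ and define functions of $\lambda$ by
$$w_{k-1}=\alpha_{k-1}+w_k-\lambda\phi_kw_k,\qquad1\le k\le K+1.\tag{1}$$
This coordinate of the output equals $w_0x^0+\sum_{k=1}^Kw_k\xi_k$. Summing (1) gives
$$\frac1\lambda=\frac{w_0}\lambda+\sum_{k=1}^K\phi_kw_k.\tag{2}$$

For a uniform permutation $\sigma$, real numbers $s_i$ with sum zero, and real numbers $c_i$ with mean $\bar c$, exchangeability gives
$$\mathbb E\Big(\sum_ic_is_{\sigma(i)}\Big)^2=\frac{\sum_is_i^2}{n-1}\sum_i(c_i-\bar c)^2.\tag{3}$$
By (3) and Lemma A.2,
$$\mathbb E\xi_k^2\ge\frac{\nu^2}{216\,dn}\min\{1,h_k\lambda\}^2\phi_k^2.$$

Set $\epsilon_{K+1}=0$, and for $1\le k\le K$ let
$$\epsilon_k=\begin{cases}h_k^2\|w_k\|_\circ&\text{if }h_k\le1,\\ \|\phi_kw_k\|_\circ&\text{if }h_k>1.\end{cases}$$
If $h_k\le1$, Bernoulli's inequality gives $h_k-h_k^2/2\le\phi_k\le h_k$. Hence, in both cases,
$$\|\min\{1,h_k\lambda\}\phi_kw_k\|_\circ\ge\mu\epsilon_k/2.$$

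Define
$$\theta=\max\Big\{\sum_k\sqrt{\epsilon_k},\ \|w_0/\lambda\|_\circ^{1/2}\Big\}.$$
By (2), $\theta>0$. The $\xi_k$ are centered and independent across epochs, and $(\sum_k\sqrt{\epsilon_k})^4\le K^3\sum_k\epsilon_k^2$. Therefore
$$\mathbb E\|\hat x\|^2\ge\frac{\nu^2}{\mu^2}\|w_0\|_\circ^2+\frac{\nu^2\mu^2}{864\,n}\sum_k\epsilon_k^2\ge\frac{\nu^2\mu^2\theta^4}{864\,nK^3}.\tag{4}$$

### A.2 Lower Bound for $\theta$

Let $E_j(w)$ be the $\|\cdot\|_\circ$-distance from $w$ to the polynomials of degree less than $j$, with $E_0(w)=\|w\|_\circ$. Each $E_j$ is a seminorm. Put
$$b_k=\|w_k\|_\circ^{1/2},\qquad R_k^j=E_j(w_k)/b_k,$$
with $R_k^j=0$ if $b_k=0$. Then $R_k^j\le b_k$. For $1\le k\le K+1$ we have
$$E_j(\phi_kw_k)\le\sqrt{\epsilon_k}\,R_k^j+\epsilon_k.\tag{5}$$
For $h_k\le1$, this follows from $|\phi_k-h_k|\le h_k^2$ and $h_kb_k=\sqrt{\epsilon_k}$. In the other cases, the left side is at most $\epsilon_k$.

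For $j\ge1$, the seminorm $E_j$ vanishes on constants. Also $E_j(\lambda w)\le E_{j-1}(w)$, because $0<\lambda\le1$. So (1) and (5) give
$$E_j(w_{k-1}-w_k)\le\sqrt{\epsilon_k}\,R_k^{j-1}+\epsilon_k.\tag{6}$$
The key step is the following consequence of (6).

**Lemma A.1 (Doubling).** *If $0\le k_-<k<k_+\le K+1$ and $R_k^j\ge2\max\{2\theta,b_{k_-},b_{k_+}\}$, then $k_+-k_-\ge2^{j+1}$.*

We have $b_0\le\theta$, $b_{K+1}=0$ and $K+1<2^{m+1}$. The lemma therefore forces $R_k^m<4\theta$ for all $1\le k\le K$. Since $\sum_k\epsilon_k\le\theta^2$, (2) and (5) yield
$$E_m(1/\lambda)\le\theta^2+4\theta^2+\theta^2=6\theta^2.$$

Let $\bar\rho=(\sqrt{\bar\kappa}+1)/(\sqrt{\bar\kappa}-1)$. For any polynomial $P$ of degree less than $m$, Lemma A.3 gives
$$\|1/\lambda-P\|_\circ\ge\|1-\lambda P\|_\circ\ge(2d)^{-1/2}\bar\rho^{-m}.$$
Thus $\theta^4\ge\bar\rho^{-2m}/(72d)$.

If $\bar\kappa=\kappa$, then $\bar\rho^{2m}=2^{\gamma m}\le(2K)^\gamma\le34K^\gamma$, since $\kappa\ge2$. If $\bar\kappa=d^2$, then $\bar\rho^{2m}=(1+2/m)^{2m}\le55$. Finally, $F(\hat x)-F^*\ge\frac\mu2\|\hat x\|^2$ and $\mu^4\ge d^{-8}$. So (4) gives
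$$\mathbb E[F(\hat x)-F^*]\ge\frac{1}{1728\cdot72\cdot55\,d^9}\cdot\frac{\nu^2}{\mu nK^{3+\gamma}}.\qquad\blacksquare$$

### A.3 Lemmas Used in Theorem 3.1

*Proof of Lemma A.1.* We use induction on $j$. The case $j=0$ is immediate. Let $j\ge1$ and $a=E_j(w_k)$. Then
$$a=R_k^jb_k\ge(R_k^j)^2\ge\max\{16\theta^2,4b_{k_-}^2,4b_{k_+}^2\}.$$
Telescoping (6) gives
$$a\le b_{k_-}^2+\theta^2+\theta\max_{k_-<i\le k}R_i^{j-1}.$$
So some $i\in(k_-,k]$ satisfies
$$R_i^{j-1}\ge\frac a{2\theta}=\frac{R_k^jb_k}{2\theta}\ge2b_k.$$
Since $R_k^{j-1}\le b_k$ and $b_k>0$, we have $i\ne k$. Moreover, $b_k\ge R_k^j\ge\max\{2\theta,b_{k_-},b_{k_+}\}$. The triple $(k_-,i,k)$ thus satisfies the hypothesis at level $j-1$, and $k-k_-\ge2^j$.

Telescoping to the right similarly gives $i\in(k,k_+]$ with $R_i^{j-1}\ge2b_k$. Here $i\ne k_+$, because $R_{k_+}^{j-1}\le b_{k_+}\le b_k$. The triple $(k,i,k_+)$ gives $k_+-k\ge2^j$. ∎

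The next estimate is a variant of Lemma 1 of Safran & Shamir (2020).

**Lemma A.2.** *Let $z\ge0$ and $c_i=(1-z)^i$ for $0\le i<n$. Then $\sum_i(c_i-\bar c)^2\ge\frac n{216}\min\{1,nz\}^2\bar c^2$.*

*Proof.* Let $k=\lfloor n/2\rfloor\ge n/3$. If $z\ge1$, at least $k$ terms satisfy $c_i\bar c\le0$, so the sum is at least $k\bar c^2$.

If $z<1$, the terms are positive and nonincreasing, so $\sum_{i<k}c_i^2\ge k\bar c^2$. Pairing $i$ with $i+k$ gives
$$\sum_i(c_i-\bar c)^2\ge\frac12\big(1-(1-z)^k\big)^2\sum_{i<k}c_i^2\ge\frac k8\min\{1,kz\}^2\bar c^2.$$
Now use $k\ge n/3$. ∎

**Lemma A.3.** *For $0\le a<b$, let $t_j=\frac{b+a}2-\frac{b-a}2\cos\frac{(2j-1)\pi}{2d}$, $1\le j\le d$, be the Chebyshev nodes of $[a,b]$. Put $\tau=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$. Every polynomial $P$ of degree less than $d$ satisfies*
$$P(0)^2\le2\tau^{2(d-1)}\sum_jP(t_j)^2.$$

*Proof.* Evaluate the Chebyshev polynomials $T_0,\sqrt2T_1,\dots,\sqrt2T_{d-1}$ at $(b+a-2t)/(b-a)$. They are orthonormal for the uniform measure on the nodes. At $t=0$, the value of $T_i$ is $(\tau^i+\tau^{-i})/2\le\tau^i$. Expand $P$ in this basis and apply Cauchy–Schwarz. ∎

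## B Proof of Proposition 3.2

Translate and rescale so that $x^*=0$, $F^*=0$ and $L=\nu=1$. Then $\nu^2/\mu=\kappa$. Write $\nabla f_i(x)=A_ix+g_i$ and $A=\frac1n\sum_iA_i$. Let $q=\lceil\log_2(nK^3(\kappa+D))\rceil$. Unused epochs have step size zero.

The scaled Chebyshev polynomial $P$ of degree $m$ satisfies $P(0)=1$ and $|P|\le2\rho^{-m}$ on $[\mu,1]$. Hence
$$F(P(A)x)\le4\cdot2^{-\gamma m}F(x).\tag{7}$$
By Lemma B.1, a *block* of $2^m-1$ epochs started at $x$ has a signed average within $\varepsilon(1+\|x\|)$ of $P(A)x$. Here $\varepsilon>0$ is arbitrary. All starting points below have second moments bounded in terms of the class parameters. We choose $\varepsilon$ small enough, in terms of those parameters, that the block errors contribute less than the claimed bound.

### B.1 Upper Bound for $\mathcal Q$

Let $N=\lfloor K/2\rfloor$ and $\beta=3q\kappa/N^3$. Run epochs of lengths $\beta j^2$ for $j=N,N-1,\dots,1$. All lengths are at most $1$ when $K\gtrsim\kappa$.

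Work in an orthonormal eigenbasis of $A$. Let $\nu_a^2$ be the mean square of the $a$-th coordinates of the $g_i$, so that $\sum_a\nu_a^2\le1$. Let $\lambda$ be the corresponding eigenvalue. An epoch of length $h$ multiplies this coordinate by a number in $[0,e^{-h\lambda}]$ and adds centered noise. By (3), the noise has variance at most $h^4\lambda^2\nu_a^2/n$. Thus
$$\lambda\,\mathbb E(x_a^N)^2\le e^{-2q}(x_a^0)^2+\frac{\nu_a^2\beta^4\lambda^3}n\sum_{j\ge1}j^8e^{-2\beta\lambda(j-1)^3/3}.$$
Since $\beta\lambda\le1$, the sum is $O((\beta\lambda)^{-3})$. Summing over coordinates gives $\mathbb EF(x^N)=O(q\kappa/(nK^3))$.

Append a block with $K/4<2^m\le K/2$. Since $\gamma<6$, (7) proves the claim.

### B.2 Upper Bound for $\mathcal Q_*$

Consider one epoch with order $\sigma$ and length $h=n\eta$. Put $G_i=\sum_{j\le i}g_{\sigma(j)}$. By (3), $\mathbb E\|G_i\|^2\le n$. The points $y_i=x_i+\eta G_i$ obey
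$$y_i=(I-\eta A_{\sigma(i)})y_{i-1}+\eta^2A_{\sigma(i)}G_{i-1}.$$
Apply Lemma B.2 to the order $\sigma$, and use its notation. Since $G_0=G_n=0$, the epoch maps $x$ to
$$x^+=x-h(B_\sigma x-c_\sigma),\qquad c_\sigma=\frac\eta n\sum_iQ_iA_{\sigma(i)}G_{i-1}.$$
For complex $|h|\le1/8$, we have $\mathbb E\|c_\sigma\|^2\le4n|\eta|^2$. So $z(\eta)=(\mathbb EB_\sigma)^{-1}\mathbb Ec_\sigma$ is holomorphic there, with $z(0)=0$ and
$$\|z(\eta)\|\le3\kappa|\eta|\sqrt n\le\kappa.$$

For real $\eta>0$, the difference $e=x-z(\eta)$ evolves as $e^+=S_\sigma e+\zeta$, where $\zeta=h(c_\sigma-B_\sigma z)$. This noise is centered, and $\mathbb E\|\zeta\|^2=O(\kappa^2h^4/n)$. Conditionally on $e$, we have $\mathbb E\langle S_\sigma e,\zeta\rangle=\mathbb E\langle(S_\sigma-I)e,\zeta\rangle$. Lemma B.2 and Young's inequality then give
$$\mathbb E\|e^+\|^2\le(1-h\mu/2)\|e\|^2+2\mathbb E\|\zeta\|^2.\tag{8}$$

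Let $N=\lfloor K/(2q)\rfloor$ and $\bar\eta=32q^3/(\mu nN)$. Then $n\bar\eta\le1/16$ when $K\gtrsim\kappa$. Take $t_j$ and $\omega_j$ from Lemma B.3. For $j=1,\dots,q$, run $N$ epochs with step size $t_j\bar\eta$, ending at a point $X_j$. Follow each such stage by a block with $N/2<2^m\le N$.

Each stage has $h\mu N\ge8q$. By (8) and induction, every stage starts with second moment $O(D^2+\kappa^3)$, and
$$\mathbb E\|X_j-z(t_j\bar\eta)\|^2=O\Big(e^{-4q}(D^2+\kappa^3)+\frac{\kappa^3(n\bar\eta)^3}n\Big)=\tilde O\Big(\frac{\kappa^6}{nK^3}\Big).$$
Lemma B.3 now gives $\mathbb E\|\sum_j\omega_jX_j\|^2=\tilde O(\kappa^6/(nK^3))$.

Combine the block outputs with the weights $\omega_j$. Up to the block errors, the result is $P(A)\sum_j\omega_jX_j$. Since $2^m\ge K/(8q)$, (7) completes the proof. ∎

### B.3 Lemmas Used in Proposition 3.2

**Lemma B.1.** *Let $m\ge0$ and $0<\varepsilon\le1$. There are a schedule of $2^m-1$ epochs and fixed linear combinations $y_0,\dots,y_m$ of its checkpoints with the following property. Take any $F\in\mathcal Q_*(1,\mu,1)$ with $x^*=0$, any starting point $x$, and any orders. Then $y_0=x$, each $y_j$ is within $\varepsilon(1+\|x\|)$ of $A^jx$, and the endpoint is within $\varepsilon(1+\|x\|)$ of $x$. For $j\ge1$, the coefficients of $y_j$ sum to zero.*

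*Proof.* Write $W=1+\|x\|$. In an epoch of length $h\le1$ from $x$, the iterates have norm at most $\|x\|+h$. The gradients then have norm at most $2W$, so the iterates stay within $2hW$ of $x$. Hence
$$\|x^+-x+hAx\|\le2h^2W.$$

For $m=0$, use the empty schedule. To pass from $m$ to $m+1$, set $h=\varepsilon/8$. Run the schedule for $(m,h^2)$, then one epoch of length $h$, then the schedule for $(m,h^2)$ again.

Let $x'$ be the start of the second copy and $y_j'$ its combinations. The display and the induction hypothesis give $\|x'-x+hAx\|\le5h^2W$. In particular, $\|x'-x\|\le2hW$ and $1+\|x'\|\le2W$.

Keep $y_0,\dots,y_m$ from the first copy, and set $y_{m+1}=(y_m-y_m')/h$. Then
$$\|y_{m+1}-A^{m+1}x\|\le(h^2+2h^2+5h^2)W/h=\varepsilon W.$$
The endpoint is within $(2h+2h^2)W\le\varepsilon W$ of $x$. ∎

**Lemma B.2.** *Let $0\preceq A_i\preceq LI$ and $A=\frac1n\sum_iA_i\succeq\mu I$. Let $\eta\in\mathbb C$ and $h=n\eta$, with $|h|L\le1/8$. Put $Q_i=(I-\eta A_n)\cdots(I-\eta A_{i+1})$ and $S=Q_0$. Then $\|Q_i\|\le2$ and $S=I-hB$, where $B$ is polynomial in $\eta$ and*
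$$B=A^{1/2}(I-E)A^{1/2},\qquad\|E\|\le1/4.$$
*Thus $B$, and any average of such matrices over orders, has an inverse of norm at most $4/(3\mu)$. For real $\eta>0$, writing $\|v\|_A^2=v^\top Av$,*
$$\|(S-I)v\|^2\le\tfrac h4\|v\|_A^2,\qquad\|Sv\|^2\le\|v\|^2-h\|v\|_A^2.$$

*Proof.* Every partial product has norm at most $e^{1/8}\le2$. Grouping the terms of $S$ by their first and last factors gives
$$S=I-hA+\eta^2\sum_{s<t}A_tQ_{ts}A_s,$$
where $Q_{ts}$ is the product of the factors strictly between $s$ and $t$.

For a unit vector $v$, the inequality $A_i^2\preceq LA_i$ and Cauchy–Schwarz give $\sum_i\|A_iA^{-1/2}v\|\le n\sqrt L$. Hence $\|E\|\le(2|\eta|/n)\,n^2L\le1/4$.

The last two inequalities follow from $\|Bv\|^2\le\frac{25}{16}L\|v\|_A^2$ and $\langle v,Bv\rangle\ge\frac34\|v\|_A^2$. ∎

**Lemma B.3.** *Let $t_1,\dots,t_q$ be the Chebyshev nodes of $[0,1]$, and let $\omega_j$ be their Lagrange weights for evaluation at $0$. Then $t_j\ge1/(4q^2)$, $\sum_j\omega_j=1$ and $\sum_j|\omega_j|\le\sqrt{2q}$. If $z$ is holomorphic on $|\eta|<2\bar\eta$, with $\|z\|\le Z$ and $z(0)=0$, then*
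$$\Big\|\sum_j\omega_jz(t_j\bar\eta)\Big\|\le\sqrt{2q}\,2^{1-q}Z.$$

*Proof.* The smallest node is $\sin^2(\pi/(4q))\ge1/(4q^2)$. Lemma A.3 with $\tau=1$ gives $\sum_j\omega_j^2\le2$. The weights reproduce the value at $0$ of every polynomial of degree less than $q$. By Cauchy's estimates, the remaining Taylor terms of $z$ have total norm at most $2^{1-q}Z$ on $[0,\bar\eta]$. ∎

## C Proof of Theorem 4.1

Rescale the variable and the function values so that $L=\nu=8$. Then $M\ge8$. Put $T=nK$ and $\epsilon^2=2\mu=16/\kappa\le1$, so that $r=64/(\epsilon^3T)$.

Choose $s_i$ with $1/2\le|s_i|\le1$ and $\sum_is_i=0$. Pairs $\pm1$ suffice, together with one triple $(1,-\frac12,-\frac12)$ if $n$ is odd. Fix a smooth compactly supported function $\chi$ equal to $1$ near the box $\mathcal B=[-1,1]\times[-2,2]$. For $z=(x,y,w)\in\mathbb R^3$, write $u=\epsilon x$ and define
$$f_i(z)=\frac{u^2+y^2}2+2w^2+s_iy-\delta\,\chi(u,y)\,u\,(s_iy+2y^2).$$

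Take $0<\delta\le1/36$, depending only on $p$, so small that the last term has the following properties as a function of $(u,y)$. Its gradient and Hessian have norm at most $1/4$, and its Hölder constant in Definition 2.3 is at most $4$.

The substitution $u=\epsilon x$ does not increase these bounds. It also gives $\frac32\mu I\preceq\nabla^2f_i\preceq4I$ and $\|\nabla f_i-\nabla F\|\le2$.

Set
$$v=\frac{\delta}{256\epsilon^2T},\qquad r_0=\frac v{2\epsilon}=2^{-15}\delta r,\qquad z_0=\Big(\frac\delta{128\epsilon},\,0,\,2r_0\Big).$$
We first show that every admissible run from $z_0$ satisfies $\|z_t\|>r_0$ for all $t\le T$.

### C.1 Step Sizes in $[0,4/L]$

Here $\eta\le1/2$. On $\mathcal B$, a step with $s=s_i$ is
$$u^+=(1-\eta\epsilon^2)u+\eta\epsilon^2\delta(sy+2y^2),\qquad y^+=y-\eta g,\qquad g=y+s-\delta u(s+4y).$$
We have $\delta|sy+2y^2|\le1$ and $1/4\le|g-y|\le5/4$. So $u^+$ and $y^+$ are convex combinations of points in $[-1,1]$ and $[-2,2]$, respectively, and the run stays in $\mathcal B$. Also $y^2+g^2\ge(g-y)^2/2\ge1/32$.

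Let $V=u+\frac\delta2\epsilon^2y^2$. The terms $\delta sy$ cancel in its update, leaving
$$V^+=V-\eta\epsilon^2\big(1-\delta^2y(s+4y)\big)u+\delta\epsilon^2\Big(\eta y^2+\frac{\eta^2g^2}2\Big).$$
The factor $1-\delta^2y(s+4y)$ lies in $[0,2]$, and $u\le V$. Thus, whenever $V\ge a\ge0$,
$$V^+\ge(1-2\eta\epsilon^2)a+\frac{\delta\epsilon^2\eta^2}{64}\ge a-\frac{64\epsilon^2}\delta a^2.$$
The last inequality minimizes over $\eta$.

The sequence $a_t=\delta/(128(1+\epsilon^2t))$ satisfies $a_0=V(z_0)$ and
$$a_t-\frac{64\epsilon^2}\delta a_t^2=a_t\Big(1-\frac{\epsilon^2}{2(1+\epsilon^2t)}\Big)\ge a_{t+1}.$$
Since $\epsilon^2T\ge1$, induction gives $V(z_t)\ge a_t\ge v$ for all $t\le T$. On the ball $\|z\|\le r_0$, however, $V\le v/2+\delta v^2/8<v$. So the run avoids this ball.

### C.2 A Constant Step Size $\eta>4/L$

Here $|1-4\eta|\ge1$. Hence $|w_t|\ge|w_0|=2r_0$ for every $t$, and the run again avoids the ball.

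### C.3 Moving the Minimizer

Fix a smooth function $\psi$ supported in the open unit ball and equal to the first coordinate on $\|z\|\le1/2$. Define
$$f_i^\pm(z)=f_i(z)\pm br_0\,\psi(z/r_0),\qquad b=c\min\{\mu r_0,Mr_0^p\}.$$
The added term has Hessian of norm $O(b/r_0)$ and Hölder constant $O(b/r_0^p)$. Choose $c\in(0,1)$, depending only on $p$, so that these are at most $\mu/2$ and $M/2$.

Each $f_i^\pm$ is then $\mu$-strongly convex and $8$-smooth, and the gradient errors are unchanged. For $p>1$, the quadratic terms do not contribute to the Hölder constant, which is at most $4+M/2\le M$. For $p=1$, smoothness suffices. Thus $F^\pm\in\mathcal F_p(L,\mu,\nu,M)$.

The average of the unperturbed components is
$$F=\tfrac12(u^2+y^2)+2w^2-2\delta\chi uy^2.$$
Since $b/\epsilon^2\le r_0/2$, the minimizers of $F^\pm$ are $z^\pm=(\mp b/\epsilon^2,0,0)$. They are $b/\mu$ apart. Both lie within $\sqrt\kappa\le\nu/\mu$ of $z_0$.

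The three families $f_i,f_i^+,f_i^-$ agree on the open set $\|z\|>r_0$. By C.1 and C.2, admissible runs on all three remain there. Each iterate is therefore at least $r_0/2$ from $z^\pm$, and strong convexity proves part 2.

For a fixed random seed, induction on $t$ shows that a general SGD method makes the same observations on all three families. It thus returns the same point $\hat z$, and
$$\sum_\pm\big(F^\pm(\hat z)-F^\pm(z^\pm)\big)\ge\frac\mu4\|z^+-z^-\|^2=\frac{b^2}{4\mu}.$$
Taking expectations proves part 1. ∎

## D Proof of Proposition 4.3

For the analysis, translate so that $x^*=0$. Write $\Delta(x)=F(x)-F^*$ and $g_i=\nabla f_i(0)$. Set
$$q=\Big\lceil\log_2\Big((\kappa nK)^p\big(1+\tfrac{\mu D}\nu\big)\Big)\Big\rceil,\qquad N=\Big\lfloor\frac K{2q+4}\Big\rfloor,\qquad\bar\eta=\frac{32q^3}{\mu nN},\qquad R=\sqrt\kappa\,\bar\eta H\nu.$$
The assumption $K\gtrsim\kappa$ ensures $n\bar\eta L\le1/16$. Also $r\le R=\tilde O(Hr)$ and $2^{-q}D\le R/\kappa$.

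The method has two phases and uses at most $K$ epochs.

1. **Finding an order.** Let $X_0=x^0$. For $k=0,\dots,N$, use an epoch with step size zero to read the component values and gradients at $X_k$. Herd the vectors $(\nabla f_i(X_k)-\nabla F(X_k))/\nu$. If $k<N$, run the resulting order with step size $\bar\eta$ to obtain $X_{k+1}$. Let $\bar X$ be the $X_k$ with the smallest objective value. If $MR^{p-1}\ge\mu$, output $\bar X$.
2. **Extrapolating.** Otherwise, continue from $X_N$, always using the order herded at $\bar X$. Take $t_j,\omega_j$ from Lemma B.3. For $j=1,\dots,q$, run $2N$ epochs with step size $t_j\bar\eta$, and let $Y_j$ be the average of the starting points of the last $N$ of them. Output $\hat x=\sum_j\omega_jY_j$.

### D.1 Finding an Order

By Lemma D.1 with $G=H\nu$ and $h=n\bar\eta$,
$$\|X_{k+1}\|^2\le\|X_k\|^2-h\Delta(X_k)+10h\mu R^2.$$
Strong convexity gives $\|X_N\|^2\le e^{-h\mu N/2}D^2+20R^2\le21R^2$.

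Suppose that $\Delta(X_k)>20\mu R^2$ for every $k$. Then the squared norms contract by a factor $1-h\mu/4$ in each round. This gives $\Delta(X_N)\le\frac L2e^{-8q^3}D^2\le\mu R^2$, a contradiction.

Hence $\Delta(\bar X)\le20\mu R^2$. This proves the proposition when $MR^{p-1}\ge\mu$, which includes $p=1$. From now on assume $p>1$ and $MR^{p-1}<\mu$.

Label the components in the frozen order and put $G_i=\sum_{j\le i}g_j$. Smoothness and convexity give
$$\|\nabla f_i(x)-g_i\|^2\le2L\big(f_i(x)-f_i(0)-\langle g_i,x\rangle\big),$$
so $\sum_i\|\nabla f_i(x)-g_i\|\le n\sqrt{2L\Delta(x)}$. Applying this at $\bar X$ yields
$$\|G_i\|\le H\nu+2n\sqrt{2L\Delta(\bar X)}\le H\nu(1+2\sqrt{40}\,n\bar\eta L)\le2H\nu.$$
The frozen order therefore satisfies the hypothesis of Lemma D.1 at every point, with $G=2H\nu$. Each epoch of phase 2 obeys
$$\|x^+\|^2\le(1-h\mu/2)\|x\|^2+40h\mu R^2.$$
So the checkpoints of phase 2 have norm at most $9R$, and all its iterates have norm at most $15R$.

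### D.2 A Holomorphic Cycle

Let $A_i=\nabla^2f_i(0)$ and $A=\frac1n\sum_iA_i$. Taylor's theorem gives
$$\|\nabla f_i(x)-g_i-A_ix-\Pi_i(x)\|\le M\|x\|^p,\tag{9}$$
where $\Pi_i$ collects the terms of degrees $2,\dots,\ell$. For $p\le2$ we have $\Pi_i=0$, and we set $\beta\equiv0$.

For $p>2$, let $r_1=(L/M)^{1/(p-1)}$. Taylor's theorem for the Hessian gives $\|\Pi_i'(x)\|\le2L$ on the real ball of radius $r_1$. Restricting to lines bounds each homogeneous part by $O(L)$ on that ball. Polarization extends these bounds to complex arguments. Thus
$$\|\Pi_i'(z)\|\le\beta(t):=C_pL\sum_{k=1}^{\ell-1}(t/r_1)^k\qquad\text{for }z\in\mathbb C^d,\ \|z\|\le t.$$

Put $Z=50\sqrt\kappa R$. For $p>2$ we have $Z/r_1=\tilde O\big(H\kappa^2(M/M_0)^{1/(p-1)}/(nK)\big)$. The additional epoch assumption therefore ensures $\beta(Z)\le\mu/16$.

For complex $|\eta|<2\bar\eta$, we construct a solution of
$$z_i=z_{i-1}-\eta\big(g_i+A_iz_{i-1}+\Pi_i(z_{i-1})\big),\qquad z_n=z_0.\tag{10}$$
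Given $z_0,\dots,z_{n-1}$ of norm at most $Z$, use the notation of Lemma B.2 and define
$$u_i=\eta A_iG_{i-1}-\Pi_i(z_{i-1}),\qquad y_0=\frac1nB^{-1}\sum_iQ_iu_i,\qquad y_i=(I-\eta A_i)y_{i-1}+\eta u_i.$$
Then $y_n=y_0$ and $\max_i\|y_i\|\le(6/\mu)\max_i\|u_i\|$.

The map $(z_i)\mapsto(y_i-\eta G_i)$ is thus a contraction in the maximum norm, with factor $3/8$. Its values have norm at most $28\sqrt\kappa R+3Z/8\le Z$. Its fixed point solves (10).

The fixed point is a uniform limit of Picard iterates that are holomorphic in $\eta$, so it is holomorphic. It is real for real $\eta$ and zero at $\eta=0$. Lemma B.3 gives
$$\Big\|\sum_j\omega_jz_0(t_j\bar\eta)\Big\|\le\sqrt{2q}\,2^{1-q}Z.\tag{11}$$

### D.3 Comparison with the Iterates

Let $U=M(15R)^p$. Since $M\ge M_0$ and $R\ge\nu/(LnK)$, we have $MR^{p-1}\ge L(nK)^{1-p}$. The choice of $q$ then gives
$$\sqrt L\,2^{-q}Z=O(U/\sqrt\mu).\tag{12}$$

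Consider an epoch of stage $j$, with $\eta=t_j\bar\eta$ and $h=n\eta$. Put $e_i=x_i-z_i(\eta)$. By (9) and (10),
$$\|e_i-(I-\eta A_i)e_{i-1}\|\le\eta\big(\tfrac\mu{16}\|e_{i-1}\|+U\big).$$
It follows that $\max_i\|e_i\|\le2(\|e_0\|+hU)$, and then that $\|e_n-Se_0\|\le h(\frac\mu8\|e_0\|+2U)$. Lemma B.2 and Young's inequality give
$$\|e_n\|^2\le\|e_0\|^2-\frac h2\|e_0\|_A^2+\frac{33hU^2}\mu.\tag{13}$$

The stage starts with $\|e_0\|\le2Z$, and $h\mu N\ge8q$. By (12) and (13), the squared error after $N$ epochs is $O(U^2/\mu^2)$. Summing (13) over the next $N$ epochs and using convexity gives
$$\|Y_j-z_0(t_j\bar\eta)\|_A^2=O(U^2/\mu).$$
Together with (11) and (12), this yields $\|\hat x\|_A^2=O(qU^2/\mu)$.

Finally, $\|\hat x\|\le15\sqrt{2q}\,R$. The bounds $\beta(Z)\le\mu/16$ and $MR^{p-1}<\mu$ imply $\beta(\|\hat x\|)+M\|\hat x\|^{p-1}=\tilde O(\mu)$. By convexity and (9),
$$\Delta(\hat x)\le\langle\nabla F(\hat x),\hat x\rangle\le\|\hat x\|_A^2+\tilde O(\mu)\|\hat x\|^2=\tilde O(M^2R^{2p}/\mu).\qquad\blacksquare$$

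### D.4 Lemma Used in Proposition 4.3

This one-epoch estimate follows the arguments of Mishchenko et al. (2020) and Lu et al. (2022).

**Lemma D.1.** *Let an epoch of length $h=n\eta\le1/(8L)$ start at $x$, and write $\Delta=\Delta(x)$. Suppose that $\|\sum_{j\le i}\nabla f_{\sigma(j)}(x)\|\le G+n\sqrt{2L\Delta}$ for all $i$. Then*
$$\max_i\|x_i-x\|\le2\eta G+2hL\|x\|,\qquad\|x_n\|^2\le\|x\|^2-h\Delta+10hL\eta^2G^2.$$

*Proof.* Let $b=\max_i\|x_i-x\|$. Smoothness gives $b\le\eta G+h\sqrt{2L\Delta}+hLb$, so $b\le2\eta G+2h\sqrt{2L\Delta}$. The first claim follows from $2\Delta\le L\|x\|^2$.

Write $x_n=x-hg$, where $g=\frac1n\sum_i\nabla f_{\sigma(i)}(x_{i-1})$. Convexity and smoothness of the components give
$$\langle g,x\rangle\ge\Delta-\tfrac L2b^2,\qquad\|g\|^2\le4L\Delta+2L^2b^2.$$
Hence $\|x_n\|^2\le\|x\|^2-\frac32h\Delta+\frac54hLb^2$. Substituting $b^2\le8\eta^2G^2+16h^2L\Delta$ and using $hL\le1/8$ proves the second claim. ∎
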